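\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\CP}{\mathrm{C}_{=}\mathrm{P}}
\DeclareMathOperator{\imm}{imm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gap}{gap}

\title{The Sizes of Markov Equivalence Classes Do Not Determine the Skeleton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov equivalence classes (MECs) of directed acyclic graphs with skeleton $G$ can be counted by size and by number of immoralities, which gives two generating functions $S(G;x)$ and $M(G;x)$.
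Radhakrishnan, Solus and Uhler found by computer that, on at most $10$ nodes, $S$ distinguishes all connected graphs and $M$ distinguishes all connected triangle-free graphs.
We show that neither statement holds in general.
We construct two connected planar graphs on $18$ nodes with the same $S$, and we prove that almost every connected planar graph shares its $S$ with superpolynomially many others.
We then prove that deciding whether two connected graphs have the same $S$ is $\CP$-complete, so this relation has no efficiently verifiable characterization unless the polynomial hierarchy collapses.
Finally, we show that even the joint distribution of size and number of immoralities fails to distinguish bipartite graphs on $32$ nodes, and $k$-connected graphs for every $k$.
\end{abstract}

\section{INTRODUCTION}
\label{sec: introduction}

A directed acyclic graph (DAG) specifies a statistical model through the conditional independence relations that it implies, and such models are a standard language for causal inference (Pearl, 2000).
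Different DAGs can specify the same model.
By a theorem of Verma and Pearl (1990), this happens exactly when they have the same underlying undirected graph, or \emph{skeleton}, and the same \emph{immoralities}, which are the configurations $u\to v\leftarrow w$ with $u$ and $w$ nonadjacent.
The DAGs on a skeleton $G$ therefore fall into \emph{Markov equivalence classes} (MECs), and the size of a class is the number of causal explanations that these independence relations cannot tell apart.
This paper asks how much the list of class sizes says about $G$.

Several enumerative questions about MECs are now well understood.
Gillispie and Perlman (2001) listed the MECs on $p\leq 10$ nodes, and Schmid and Sly (2022) showed that the ratio of DAGs to MECs converges as $p$ grows.
The size of a single MEC can be computed in polynomial time (Wien\"obst et al., 2023), and so can the number of MECs on a skeleton of bounded treewidth and degree (Sharma, 2024).
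To study all classes on a skeleton at once, Radhakrishnan, Solus and Uhler (2017) introduced the generating functions
$$
M(G;x):=\sum_{C}x^{\imm(C)}
\qquad\text{and}\qquad
S(G;x):=\sum_{C}|C|^{-x}=\sum_{k\geq1}\frac{s_k(G)}{k^x}.
$$
Here $C$ runs over the MECs on $G$, $\imm(C)$ is the number of immoralities of $C$, and $s_k(G)$ is the number of MECs of size $k$.
They verified that $S(G;x)$ distinguishes the connected graphs on $p$ nodes for every $p\leq 10$, a range that contains nearly twelve million graphs.
They later observed that $M(G;x)$ does the same for connected triangle-free graphs in this range (Radhakrishnan et al., 2018).

These computations raise the question of whether the class sizes are a complete isomorphism invariant of connected graphs.
To our knowledge this question has remained open.
Call two graphs \emph{mates} if they are nonisomorphic and have the same function $S$.
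Our first theorem, proven in Section~\ref{subsec: proof planar}, shows that connected mates exist, and that among planar graphs they are the rule.

\begin{theorem}
\label{thm: planar}
There is a pair of connected planar mates on $18$ nodes.
Moreover, for every $d$ there is an $\varepsilon>0$ such that the following holds for all large $p$.
With probability at least $1-e^{-\varepsilon p}$, a uniformly random connected planar graph on $p$ labeled nodes has more than $p^d$ pairwise nonisomorphic connected planar mates on $p$ nodes.
\end{theorem}

One might still hope that $S$ determines a graph up to some simple operations.
Our second theorem, proven in Section~\ref{sec: complexity}, rules out any efficiently verifiable statement of this kind under a standard assumption.

\begin{theorem}
\label{thm: complete}
Deciding whether two connected graphs $G$ and $G'$ satisfy $S(G;x)=S(G';x)$ is $\CP$-complete under polynomial time many-one reductions.
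\end{theorem}

Had $S$ been a complete invariant, this problem would have been graph isomorphism, which lies in NP.
Instead it is coNP-hard, and it lies outside the polynomial hierarchy unless that hierarchy collapses.

Our third theorem, proven in Section~\ref{sec: joint}, concerns the common refinement
$$
Z(G;q,x):=\sum_C q^{\imm(C)}|C|^{-x}
$$
of the two generating functions.
It shows in particular that $M(G;x)$ does not determine connected triangle-free graphs, and that mates do not depend on the presence of small separators.

\begin{theorem}
\label{thm: joint}
There are two nonisomorphic connected bipartite graphs on $32$ nodes with the same function $Z$.
For every $k\geq1$, there are two nonisomorphic $k$-connected graphs with the same function $Z$.
\end{theorem}

The proofs use no computer calculation.
The main observation is that a collection of cliques attached at a node, with a given total size, enters $S$ linearly through just three quantities, and that one of these quantities is seen only when the node has no parent outside the cliques.
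We combine this with several older ideas.
Reflecting a rotationally symmetric subgraph goes back to the rotors of Tutte (1974).
Passing from one replaceable limb to almost all graphs in a class is the method of Schwenk (1973), which Makowsky and Rakita (2020) applied to planar graphs for several other graph polynomials.
The parity mechanism in our reduction is modeled on that of Cai, F\"urer and Immerman (1992).
Section~\ref{sec: joint} uses linear dependence among glued graphs in the spirit of Freedman, Lov\'asz and Schrijver (2007), together with an odd exchange in a graph whose symmetries are all even.
Ivanov (2026) uses such an exchange for a different purpose, in graph reconstruction.

\section{BOUQUETS AND CLASS SIZES}
\label{sec: bouquets}

In this section we describe how $S$ responds when cliques are attached to the nodes of a graph, and we use the description to construct mates.
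Throughout, $x$ is an arbitrary fixed real number.
Since the functions $k^{-x}$ are linearly independent, two graphs have the same numbers $s_k$ if and only if their functions $S$ agree at every real $x$.
A \emph{source} of a DAG is a node with no parents.

\subsection{A MULTILINEAR FORMULA}
\label{subsec: multilinear}

Let $H=(V,E)$ be a graph, which we call the \emph{host}, and let $\lambda=(k_1,\ldots,k_r)$ be a possibly empty integer partition.
To \emph{attach the bouquet $\lambda$} at $v\in V$ is to add $r$ disjoint cliques of sizes $k_1,\ldots,k_r$, called \emph{petals}, and to join all of their nodes to $v$.
The \emph{weight} of $v$ is then $n_v:=1+k_1+\cdots+k_r$.

To each tuple $(P_1,\ldots,P_r)$, where $P_i$ is a subset of the $i$th petal, associate the term
$$
\prod_{i=1}^r\bigl(|P_i|!\,(k_i-|P_i|)!\bigr)^{-x}.
$$
Let $f(\lambda)$ be the sum of all these terms, let $b(\lambda)$ be the term in which every $P_i$ is empty, and let $a(\lambda)$ be the sum of the terms in which exactly one $P_i$ is nonempty.
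Put $y(\lambda):=(a(\lambda),b(\lambda),f(\lambda))\in\R^3$.

For $\Sigma\subseteq V$, call two DAGs on $H$ \emph{$\Sigma$-equivalent} if they have the same immoralities and every node of $\Sigma$ has the same parents in both.
Let $\C(\Sigma)$ be the set of $\Sigma$-equivalence classes.
For $C\in\C(\Sigma)$ and $v\in\Sigma$, let $\chi_C(v)=1$ if $v$ is a source in the members of $C$, and let $\chi_C(v)=0$ otherwise.
Define
$$
W(\Sigma,C):=\sum_{\D\in C}\ \prod_{\substack{v\notin\Sigma\\ v\text{ a source of }\D}}n_v .
$$
With the host and the weights fixed, we define for arbitrary vectors $y_v=(a_v,b_v,f_v)\in\R^3$ the number
\begin{equation}
\label{eq: T}
T\bigl((y_v)_{v\in V}\bigr):=\sum_{\Sigma\subseteq V}\ \sum_{C\in\C(\Sigma)}W(\Sigma,C)^{-x}\prod_{v\notin\Sigma}b_v\prod_{v\in\Sigma}\bigl(f_v-b_v-\chi_C(v)\,a_v\bigr).
\end{equation}
The function $T$ is linear in each $y_v$, so we may evaluate it on tensors.
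It is invariant under every automorphism of $H$ that preserves the weights.

\begin{lemma}
\label{lem: formula}
If $G$ is obtained from $H$ by attaching a bouquet $\lambda_v$ at each node $v$, then $S(G;x)=T\bigl((y(\lambda_v))_{v\in V}\bigr)$.
\end{lemma}

\begin{proof}
A DAG on $G$ consists of a DAG $\D$ on $H$ and, for each petal at each node $v$, a linear order on the petal together with $v$.
Write $P_i$ for the set of parents of $v$ in its $i$th petal.
There are $|P_i|!\,(k_i-|P_i|)!$ orders with a given $P_i$.

The neighbors of a petal node form a clique, so no immorality has its head in a petal.
The \emph{branches} at $v\in V$ are the petals at $v$ and the set $V\setminus\{v\}$.
Call $v$ \emph{pinned} if its parents meet at least two branches.
Nodes in different branches are nonadjacent.
Hence, if $v$ is pinned, each of its parents lies in an immorality at $v$ that involves a petal node.
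If $v$ is not pinned, there is no such immorality.
It follows that two DAGs on $G$ are Markov equivalent if and only if they have the same set $\Sigma$ of pinned nodes, the same tuple $(P_i)$ at each node of $\Sigma$, and $\Sigma$-equivalent restrictions to $H$.

An MEC on $G$ is therefore given by a set $\Sigma$, a class $C\in\C(\Sigma)$, and a tuple at each $v\in\Sigma$ that makes $v$ pinned.
All such data occur, as one sees by taking empty sets $P_i$ outside $\Sigma$.
A tuple makes $v$ pinned unless all of its sets are empty, or exactly one is nonempty and $\chi_C(v)=1$.
So the terms of the allowed tuples at $v$ sum to $f_v-b_v-\chi_C(v)a_v$.

It remains to find the size of this MEC.
Fix $\D\in C$ and $v\notin\Sigma$.
If $v$ has a parent in $\D$, then every $P_i$ at $v$ must be empty, which leaves $\prod_i k_i!$ choices of orders.
If $v$ is a source of $\D$, then at most one $P_i$ is nonempty.
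Since $(k_i+1)!-k_i!=k_i\cdot k_i!$, this leaves $n_v\prod_ik_i!$ choices.
The size of the MEC is thus
$$
W(\Sigma,C)\prod_{v\notin\Sigma}\prod_i k_i!\ \prod_{v\in\Sigma}\prod_i|P_i|!\,(k_i-|P_i|)!,
$$
where the inner products run over the petals at $v$.
Raising this to the power $-x$ and summing gives \eqref{eq: T}.
\end{proof}

\begin{example}
\label{ex: star}
A bouquet of $N$ leaves has $y(\lambda)=(N,1,2^N)$.
If $H$ is a single node, then the sets $\Sigma=\emptyset$ and $\Sigma=V$ give $S(K_{1,N};x)=(N+1)^{-x}+(2^N-1-N)$.
\end{example}

Let $e_a,e_b,e_f$ be the standard basis of $\R^3$.
Theorems~\ref{thm: planar} and~\ref{thm: complete} rest on the next two vanishing rules.

\begin{lemma}
\label{lem: vanishing}
We have $T\bigl((y_v)_{v\in V}\bigr)=0$ in each of the following cases.
\begin{enumerate}[(1)]
\item There are adjacent nodes $u,v$ with $y_u=y_v=e_a$.
\item There is a triangle $u,v,w$ in which $w$ is the only common neighbor of $u$ and $v$, and $(y_u,y_v,y_w)=(e_a,e_b,e_f)$.
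\end{enumerate}
\end{lemma}

\begin{proof}
If $y_u=e_a$, then a term of \eqref{eq: T} is zero unless $u\in\Sigma$ and $u$ is a source.
Adjacent nodes cannot both be sources, which proves (1).

In case (2), a nonzero term has $u,w\in\Sigma$, with $u$ a source.
Fix a set $\Sigma$ that contains $u$ and $w$ but not $v$, and a class $C\in\C(\Sigma)$ in which $u$ is a source.
Every member of $C$ contains $u\to v$.
The direction of the edge $\{v,w\}$ is fixed because $w\in\Sigma$.
Any other neighbor $z$ of $v$ is nonadjacent to $u$, so it is a parent of $v$ exactly when $u\to v\leftarrow z$ is an immorality.
Thus the parents of $v$ are constant on $C$.
Consequently $\C(\Sigma)$ and $\C(\Sigma\cup\{v\})$ have the same classes in which $u$ is a source.
Since $v$ is not a source in these classes, $W(\Sigma,C)=W(\Sigma\cup\{v\},C)$.
The factor contributed by $y_v=e_b$ is $1$ when $v\notin\Sigma$ and $-1$ when $v\in\Sigma$, so the terms cancel in pairs.
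\end{proof}

For $y_0,y_1,y_2\in\R^3$, define
\begin{equation}
\label{eq: rho omega}
\rho:=\frac16\sum_{\pi}y_{\pi(0)}\otimes y_{\pi(1)}\otimes y_{\pi(2)},
\qquad
\omega:=\frac16\sum_{\pi}\sgn(\pi)\,y_{\pi(0)}\otimes y_{\pi(1)}\otimes y_{\pi(2)},
\end{equation}
where $\pi$ runs over the permutations of $\{0,1,2\}$.
The average of the three cyclic shifts of $y_0\otimes y_1\otimes y_2$ is $\rho+\omega$, and the corresponding average for $y_0\otimes y_2\otimes y_1$ is $\rho-\omega$.
Since $\omega$ is alternating, it is a linear combination of the six tensors obtained by permuting the factors of $e_a\otimes e_b\otimes e_f$.

\begin{theorem}
\label{thm: exchange}
Let $v_0,v_1,v_2$ be a triangle in a graph $H$.
Suppose that no other node is adjacent to two of them, and that some automorphism of $H$ permutes them cyclically.
Let $\lambda_0,\lambda_1,\lambda_2$ be partitions of the same integer.
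Then attaching $(\lambda_0,\lambda_1,\lambda_2)$ or $(\lambda_0,\lambda_2,\lambda_1)$ at $(v_0,v_1,v_2)$ gives two graphs with the same function $S$.
\end{theorem}

\begin{proof}
Give all other nodes the empty bouquet, and regard $T$ as a function of the vectors at $v_0,v_1,v_2$.
The three weights are equal, so both graphs lead to the same $T$, and $T$ is invariant under cyclic shifts.
Take $y_i=y(\lambda_i)$ in \eqref{eq: rho omega}.
By Lemma~\ref{lem: formula}, the two values of $S$ are $T(\rho+\omega)$ and $T(\rho-\omega)$.
By Lemma~\ref{lem: vanishing}(2), $T(\omega)=0$.
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm: planar}}
\label{subsec: proof planar}

Let $H$ have the nine nodes $u_i,v_i,w_i$ and the fifteen edges
$$
v_iv_{i+1},\qquad u_iu_{i+1},\qquad u_iv_i,\qquad v_iw_i,\qquad w_iu_{i+1}\qquad(i\in\ZZ/3\ZZ).
$$
This is a triangular prism with a subdivided diagonal in each quadrilateral face, so it is planar.
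Form $G_0$ by attaching the bouquets $(1,1,1)$, $(2,1)$ and $(3)$ at $v_0$, $v_1$ and $v_2$, respectively.
Form $G_1$ in the same way, with the last two bouquets exchanged.
Both graphs are connected and planar, and have $18$ nodes.
Theorem~\ref{thm: exchange} gives $S(G_0;x)=S(G_1;x)$.

In both graphs, $H$ is the only block with more than four nodes.
An isomorphism would therefore restrict to an automorphism of $H$ that fixes $v_0$ and exchanges $v_1$ with $v_2$.
The neighbors of $v_i$ in $H$ outside the triangle are $u_i$, of degree four, and $w_i$, of degree two.
So the automorphism would fix $w_0$ and send $u_1$ to $u_2$.
This is impossible, as $w_0$ is adjacent to $u_1$ but not to $u_2$.
Hence $G_0$ and $G_1$ are mates.

For the second statement, fix $k\geq2$ with $2^k-1>d$.
For a word $\gamma\in\{0,1\}^k$, build a graph $R_\gamma$ from a path $z_1,\ldots,z_k$ by joining each $z_j$ to the nodes $u_0,u_1,u_2$ of its own copy of $G_{\gamma_j}$.
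Root $R_\gamma$ at $z_1$.
It has $h:=19k$ nodes, and it is planar because $u_0,u_1,u_2$ bound a face of the prism.
The edges of the path are the only bridges that join two blocks with ten nodes.
Thus a rooted isomorphism $R_\gamma\to R_{\gamma'}$ fixes every $z_j$, and it follows that $\gamma=\gamma'$.

A \emph{limb} of a connected graph $G$ is a component with $h$ nodes that arises by deleting a bridge, rooted at its end of the bridge.
Replacing a limb $R_\gamma$ by $R_{\gamma'}$ preserves connectivity and planarity.
It also preserves $S$.
Indeed, we may change one letter of $\gamma$ at a time and apply Theorem~\ref{thm: exchange}, with the automorphism that rotates one copy of $H$ and fixes the rest of the host.

If $G$ has more than $2h$ nodes, its limbs are pairwise disjoint.
Otherwise two distinct limbs would each contain the bridge of the other, and their union would be all of $G$.
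Hence a replacement changes the rooted isomorphism type of one limb and leaves the other limbs as they are.
If $G$ has $t$ limbs isomorphic to $R_{0\cdots0}$, replacements therefore produce $\binom{t+2^k-1}{2^k-1}$ graphs with different multisets of limb types.
These graphs are pairwise nonisomorphic.

We now use two results of McDiarmid, Steger and Welsh (2005) on the uniformly random planar graph with $p$ labeled nodes.
First, it is connected with probability bounded away from zero.
Second, for each rooted connected planar graph $R$ there is an $\alpha>0$ such that, for large $p$ and with probability at least $1-e^{-\alpha p}$, it has more than $\alpha p$ induced copies of $R$ that are joined to the rest of the graph by a single edge at the root.
Conditioning on connectivity, we get $t>\alpha p$ with probability at least $1-e^{-\alpha p/2}$ for large $p$.
Since $2^k-1>d$, the binomial coefficient above then exceeds $p^d+1$ for large $p$. \hfill$\square$

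\begin{remark}
\label{rmk: outerplanar}
As unrooted graphs, the $R_\gamma$ include at least $2^{k-1}$ mutual mates on $19k$ nodes.
There are also outerplanar mates on $24$ nodes.
Take as host a triangle $v_0,v_1,v_2$ with three additional paths $v_i,u_i,w_i,v_{i+1}$ and a leaf at each $u_i$, and apply Theorem~\ref{thm: exchange} to $(1,1,1,1)$, $(2,1,1)$ and $(2,2)$.
The leaves at the $u_i$ prevent any reflection of the host.
\end{remark}

\section{THE COMPLEXITY OF COMPARING CLASS SIZES}
\label{sec: complexity}

The class $\CP$ consists of the languages of the form $\{w: f(w)=g(w)\}$ with $f,g\in\#\mathrm{P}$.
It contains coNP, and it is not contained in the polynomial hierarchy unless the hierarchy collapses (Toda and Ogiwara, 1992).
Theorem~\ref{thm: complete} concerns the following decision problem.

\begin{problem}
{\bf EQUAL CLASS SIZES}

\noindent\underline{INPUT}: Connected undirected graphs $G$ and $G'$.

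\noindent\underline{PROPERTY}: $s_k(G)=s_k(G')$ for all $k$.
\end{problem}

We will reduce from the next problem, which is $\CP$-complete under polynomial time many-one reductions (Section 3.1, Dalzell et al., 2020, where the result is stated for the complement).

\begin{problem}
{\bf BALANCED CUBIC}

\noindent\underline{INPUT}: A polynomial $F$ over $\FF_2$ in $\ell$ variables, given as a sum of distinct squarefree monomials of degrees one, two and three.

\noindent\underline{PROPERTY}: $\gap(F):=\sum_{\xi\in\FF_2^\ell}(-1)^{F(\xi)}$ is zero.
\end{problem}

From $F$ we will build two graphs whose functions $S$ differ by $\gap(F)$ times a nonzero function of $x$.
The factorization comes from Lemma~\ref{lem: vanishing}(1).
To see that the second factor is nonzero, we will isolate a single class size by means of large primes.

\subsection{TRIANGLE-FREE HOSTS}

We first compute $W(\Sigma,C)$ when the host has no triangles.
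For unweighted trees and $\Sigma=\emptyset$, the product formula below is Lemma 3.2 of Radhakrishnan et al.~(2018).
Write $n(U):=\sum_{v\in U}n_v$.

\begin{lemma}
\label{lem: triangle-free}
Let $H$ be triangle-free and let $C\in\C(\Sigma)$.
There are disjoint sets $U_1,\ldots,U_k\subseteq V\setminus\Sigma$, each inducing a tree, such that $W(\Sigma,C)=\prod_i n(U_i)$ and, in every member of $C$, every edge with exactly one end in $U_i$ is directed away from $U_i$.
In particular, no edge joins two of these sets.
\end{lemma}

\begin{proof}
Call a node \emph{rigid} if it lies in $\Sigma$ or has at least two parents.
Any two parents of a node form an immorality with it, so the rigid nodes and their parents are the same throughout $C$.
Delete the arrows whose heads are rigid.
The edges that remain form a spanning subgraph $B$ that depends only on $C$.
In a member of $C$, each node has at most one incoming arrow in $B$.
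Each component of $B$ has a source by acyclicity, so it has fewer edges than nodes.
It is therefore a tree directed away from a single root.
A rigid node has no incoming arrow in $B$, so a component containing one has a forced orientation.

Let $U_1,\ldots,U_k$ be the components with no rigid node.
No deleted arrow has its head in $U_i$, so $U_i$ induces a tree and all edges leaving it point outward.
Any choice of one root in each $U_i$ gives a member of $C$, since it creates no directed cycle, no new immorality, and no change in the parents of a rigid node.
The chosen roots are exactly the sources outside $\Sigma$.
Summing over the choices gives the formula.
\end{proof}

\subsection{THE CONSTRUCTION}
\label{subsec: construction}

We may assume that $F$ has at least one monomial.
Create a \emph{cell} for each variable and a cell for each monomial, and number the cells $1,\ldots,m$.
An \emph{option} of a cell is an assignment of values in $\FF_2$ to its variables, so each cell has two, four or eight options.
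Options of different cells are regarded as distinct.
An option of a variable cell \emph{conflicts} with an option of a monomial cell if the monomial contains that variable and the two options give it different values.

For each option $o$ of each cell $c$, and each $j\in\ZZ/3\ZZ$, the host $H$ has a \emph{port} $v(o,j)$, a \emph{helper} $h(o,j)$, and \emph{selectors} $t(o,j,\sigma,\tau)$ with $\sigma,\tau\in\{1,-1\}$.
We require $\sigma=1$ if $c=1$, and $\tau=1$ if $c=m$.
The edges are as follows.
\begin{enumerate}[(E1)]
\item The helper $h(o,j)$ is adjacent to $v(o,j)$.
\item The selector $t(o,j,\sigma,\tau)$ is adjacent to $v(o,j+\sigma\tau)$, to $h(o,j-\sigma\tau)$, and to all ports of the other options of its cell.
\item A selector $t(o,j,\sigma,\tau)$ of cell $c$ is adjacent to a selector $t(o',j',\sigma',\tau')$ of cell $c+1$ whenever $\tau\neq\sigma'$.
\item If $o$ and $o'$ conflict, then all ports of $o$ are adjacent to all ports of $o'$.
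\end{enumerate}

Each cell induces a connected subgraph and consecutive cells are joined, so $H$ is connected.
It is also triangle-free.
A helper lies in no triangle, because selectors of one cell are nonadjacent and no selector is adjacent to both a helper and its port.
The ports induce a bipartite graph, and so do the selectors.
Finally, an edge between a port and a selector stays within a cell, whereas an edge between two ports or two selectors does not.

Next we choose weights.
Take an integer $L>181m$ and primes $\alpha_1,\beta_1,\ldots,\alpha_m,\beta_m$ in $[L,3L/2]$, any two of which differ by more than $120m$.
By the prime number theorem this is possible with $L=O(m^3)$, and the primes can be found in polynomial time by trial division.
Attach leaves so that each selector of cell $c$ has weight $\alpha_c$ and each helper of cell $c$ has weight $\beta_c-5$.
The ports will carry the bouquets
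$$
\lambda_0=(1,1,1,1),\qquad\lambda_1=(2,1,1),\qquad\lambda_2=(2,2),
$$
so each port has weight $5$.
A cell has at most $24$ ports, $24$ helpers and $96$ selectors.
Hence the ports have total weight at most $120m$, and $n(V)\leq m(120+180L)<L^2$.

From (E1)--(E4) we read off three kinds of weight-preserving automorphisms of $H$.
\begin{enumerate}[(i)]
\item For a single option $o$, add $1$ to the index $j$ of all nodes belonging to $o$.
\item Given signs $\delta_0,\ldots,\delta_m$ with $\delta_0=\delta_m=1$, put $\eta_c=\delta_{c-1}\delta_c$, and in cell $c$ replace $j,\sigma,\tau$ by $\eta_cj,\delta_{c-1}\sigma,\delta_c\tau$.
Every $\eta\in\{\pm1\}^m$ with $\prod_c\eta_c=1$ arises in this way.
\item Given $\xi\in\FF_2^\ell$, add to every option the restriction of $\xi$ to its variables.
\end{enumerate}

For a function $g$ from the options to $\{\pm1\}$, let $G_g$ be the graph obtained by attaching the leaves described above and, for each option $o$, attaching $\lambda_0$ at $v(o,0)$, $\lambda_1$ at $v(o,g(o))$, and $\lambda_2$ at $v(o,-g(o))$.
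For $\eta\in\{\pm1\}^m$, let $\eta g$ be obtained from $g$ by multiplying its values in cell $c$ by $\eta_c$.
Let $g'$ be obtained by negating the values in cell $1$ only.
By (ii), $G_{\eta g}$ is isomorphic to $G_g$ if $\prod_c\eta_c=1$, and to $G_{g'}$ otherwise.
Therefore
\begin{equation}
\label{eq: delta}
\Delta(g):=S(G_g;x)-S(G_{g'};x)=2^{1-m}\sum_{\eta\in\{\pm1\}^m}\eta_1\cdots\eta_m\,S(G_{\eta g};x).
\end{equation}
Let $\mathbf{1}$ be the constant function.
Let $g_F(o)=-1$ if $o$ is an option of a monomial cell that sets all of its variables to $1$, and let $g_F(o)=1$ otherwise.

\begin{lemma}
\label{lem: factorization}
We have $\Delta(g_F)=2^{-\ell}\gap(F)\,\Delta(\mathbf{1})$.
\end{lemma}

\begin{proof}
Define $\rho$ and $\omega$ by \eqref{eq: rho omega} with $y_i=y(\lambda_i)$.
For a set $O$ of options, let $T_O$ be the value of $T$ with $\omega$ on the three ports of each option in $O$, with $\rho$ on the ports of every other option, and with the vectors of the leaf bouquets on the helpers and selectors.
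By Lemma~\ref{lem: formula} and (i), $S(G_g;x)$ is the value of $T$ with $\rho+g(o)\omega$ on the ports of each option $o$.
Expanding gives
$$
S(G_g;x)=\sum_O g(O)\,T_O,\qquad\text{where } g(O):=\prod_{o\in O}g(o).
$$
Substituting into \eqref{eq: delta}, we get $\Delta(g)=2\sum_O g(O)T_O$, where now $O$ runs over the sets with an odd number of options in every cell.

Each basis tensor in $\omega$ has a factor $e_a$.
So if $O$ contains two conflicting options, then $T_O=0$ by (E4) and Lemma~\ref{lem: vanishing}(1).
Suppose instead that $O$ has no conflict.
It contains exactly one option of each variable cell, and these define a point $\xi\in\FF_2^\ell$.
In each monomial cell it must then contain exactly the option that agrees with $\xi$.
Call this set $O_\xi$.
By (iii), $T_{O_\xi}=T_{O_0}$ for all $\xi$, and hence
$$
\Delta(g)=2\,T_{O_0}\sum_{\xi\in\FF_2^\ell}g(O_\xi).
$$
The last sum is $2^\ell$ for $g=\mathbf{1}$.
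It is $\gap(F)$ for $g=g_F$, because $g_F(O_\xi)=(-1)^{F(\xi)}$.
\end{proof}

\begin{lemma}
\label{lem: nonzero}
Let $Q:=\prod_{c=1}^m\alpha_c\beta_c$.
The coefficient of $Q^{-x}$ in $\Delta(\mathbf{1})$ is positive.
\end{lemma}

\begin{proof}
We extract this coefficient from \eqref{eq: delta} using \eqref{eq: T}.
All petals have size one or two, so every $a_v,b_v,f_v$ is a polynomial in $2^{-x}$.
Since $Q$ is odd, we may replace these polynomials by their constant terms and keep only the pairs $(\Sigma,C)$ with $W(\Sigma,C)=Q$.
The constant terms count the tuples that split every petal of size two.
They are
$$
(a,b,f)=(N,1,2^N)\text{ for $N$ leaves},\qquad(2,0,8)\text{ for }\lambda_1,\qquad(0,0,4)\text{ for }\lambda_2.
$$
As $b=0$ in the last two cases, $\Sigma$ must contain all ports with $j\neq0$.
Call $(\Sigma,C)$ \emph{admissible} if this holds and $W(\Sigma,C)=Q$.
Admissibility does not depend on $\eta$.
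In an admissible term, a port $v$ carrying $\lambda_1$ contributes $8-2\chi_C(v)$, and a port carrying $\lambda_2$ contributes $4$.
Every other node has $N\geq4$ leaves and contributes $1$ or $2^N-1-N\chi_C(v)$, which is positive and independent of $\eta$.

Fix an admissible pair, and let $U$ be one of the sets given by Lemma~\ref{lem: triangle-free}.
Its weight divides $Q$ and lies strictly between $1$ and $L^2$, so it is one of the chosen primes.
Ports alone have weight divisible by $5$, and two nodes that are not ports have weight at least $2L-10>3L/2$.
So $U$ has exactly one node that is not a port, and $n(U)$ is $\alpha_c+5i$ or $\beta_c-5+5i$, where $i$ is the number of ports in $U$.
As $5i\leq120m$, the spacing of the primes forces $i=0$ in the first case and $i=1$ in the second.
Each prime divides $Q$ exactly once.
Thus the sets of Lemma~\ref{lem: triangle-free} consist, for each cell $c$, of one selector $t_c=t(o_c,j_c,\sigma_c,\tau_c)$ on its own and one helper together with its port.

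Put $\epsilon_c=\sigma_c\tau_c$.
The helper and its port are both nonadjacent to $t_c$, so by (E2) they are $h(o_c,j_c)$ and $v(o_c,j_c)$.
This port lies outside $\Sigma$, so $j_c=0$.
The selectors $t_c$ and $t_{c+1}$ are also nonadjacent, so $\tau_c=\sigma_{c+1}$ by (E3).
Since $\sigma_1=\tau_m=1$, we obtain
\begin{equation}
\label{eq: parity}
\epsilon_1\cdots\epsilon_m=1.
\end{equation}

Among the ports of cell $c$ with $j\neq0$, all except $v_c:=v(o_c,-\epsilon_c)$ are children of $t_c$, and so are not sources.
The port $v_c$ carries $\lambda_2$ if $\eta_c=\epsilon_c$, and $\lambda_1$ if $\eta_c=-\epsilon_c$.
If the cell has $k_c$ options, its ports with $j\neq0$ therefore contribute $32^{k_c}$ in the first case and $32^{k_c}(1-\chi_C(v_c)/4)$ in the second.
Multiplying by $\eta_c$ and summing over its two values gives $32^{k_c}\epsilon_c\,\chi_C(v_c)/4$.
By \eqref{eq: parity}, the total contribution of $(\Sigma,C)$ to \eqref{eq: delta} is a positive multiple of $\prod_c\chi_C(v_c)$.
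In particular, it is nonnegative.

It remains to find an admissible pair in which every $v_c$ is a source.
Let $o_c$ be the zero option of cell $c$, and consider the $4m$ nodes
$$
t(o_c,0,1,1),\qquad h(o_c,0),\qquad v(o_c,0),\qquad v(o_c,-1)\qquad(1\leq c\leq m).
$$
The only edges among them are the $m$ edges $\{h(o_c,0),v(o_c,0)\}$.
Orient $H$ by a linear order in which these nodes come first.
Let $\Sigma$ consist of all nodes of $H$ except those of the first three kinds in the list, and let $C$ be the $\Sigma$-equivalence class of this DAG.
The members of $C$ are obtained by orienting the $m$ edges above arbitrarily.
Hence $W(\Sigma,C)=\prod_c\alpha_c\bigl((\beta_c-5)+5\bigr)=Q$, the pair is admissible, and each $v_c=v(o_c,-1)$ is a source.
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm: complete}}

The graphs $G_{g_F}$ and $G_{g_F'}$ are connected, have $O(m^4)$ nodes, and can be built from $F$ in polynomial time.
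By Lemmas~\ref{lem: factorization} and~\ref{lem: nonzero}, they have the same function $S$ if and only if $\gap(F)=0$.
Thus EQUAL CLASS SIZES is $\CP$-hard.

For membership we use two known facts.
Each MEC is represented by a unique partially directed graph, its essential graph, and essential graphs are characterized by conditions that can be checked in polynomial time (Andersson et al., 1997).
The size of an MEC can be computed from its essential graph in polynomial time (Wien\"obst et al., 2023).
Hence $I(G,G'):=\sum_ks_k(G)s_k(G')$, which counts the pairs of equally large MECs on $G$ and $G'$, is a $\#\mathrm{P}$ function.
Since
$$
I(G,G)+I(G',G')-2I(G,G')=\sum_k\bigl(s_k(G)-s_k(G')\bigr)^2,
$$
the problem asks whether the $\#\mathrm{P}$ functions $I(G,G)+I(G',G')$ and $2I(G,G')$ are equal.
It therefore lies in $\CP$. \hfill$\square$

\section{SIZES AND IMMORALITIES TOGETHER}
\label{sec: joint}

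Lemma~\ref{lem: formula} does not keep track of the number of immoralities.
To preserve that statistic as well, we use hosts with more symmetry.
Throughout this section $q$ and $x$ are arbitrary fixed real numbers, and we write $Z(G)$ for $Z(G;q,x)$.

\subsection{ODD EXCHANGES}

\begin{lemma}
\label{lem: odd}
Let $\Phi$ be a real function of $r$ arguments from a set $\{A_1,\ldots,A_r\}$ that is invariant under even permutations of its arguments.
Suppose there are numbers $\gamma_1,\ldots,\gamma_r$, not all zero, such that $\sum_j\gamma_j\Phi(\ldots,A_j,\ldots)=0$ in every position and for all values of the other arguments.
Then
$$
\Phi(A_1,A_2,A_3,\ldots,A_r)=\Phi(A_2,A_1,A_3,\ldots,A_r).
$$
\end{lemma}

\begin{proof}
Put $\Psi(B_1,\ldots,B_r):=\Phi(B_1,B_2,B_3,\ldots,B_r)-\Phi(B_2,B_1,B_3,\ldots,B_r)$.
If two arguments coincide, then every rearrangement of the tuple is an even rearrangement, so $\Psi$ vanishes.
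Choose $j$ with $\gamma_j\neq0$, and apply the relation at the position of $A_j$ in both terms of $\Psi(A_1,\ldots,A_r)$.
This expresses $\Psi(A_1,\ldots,A_r)$ as a linear combination of values with a repeated argument.
\end{proof}

Let $r\geq5$ with $r\equiv1\pmod4$, and let $\mathcal{O}$ be the orbit of one Hamiltonian cycle of $K_r$ under the even permutations.
Define a bipartite graph $H_r$ whose nodes are the \emph{points} $1,\ldots,r$, the pairs of points, and the cycles in $\mathcal{O}$.
Each pair is adjacent to its two points and to the cycles that use it as an edge.
This graph is connected and has no bridge, and every even permutation of the points extends to an automorphism.

\begin{lemma}
\label{lem: even}
An automorphism of $H_r$ that maps points to points permutes them evenly.
\end{lemma}

\begin{proof}
The pairs are the neighbors of the points, and each cycle is determined by its neighboring pairs.
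So the induced permutation $\pi$ of the points preserves $\mathcal{O}$.
Hence $\pi$ is the product of an even permutation and a symmetry of an $r$-cycle.
Rotations are even because $r$ is odd, and reflections are even because they consist of $(r-1)/2$ transpositions.
\end{proof}

\subsection{TWO SOURCES OF LINEAR RELATIONS}

For a graph $H$ with a marked node $v$ and a graph $A$ with root $u$, let $H\cdot A$ be their disjoint union together with the edge $\{u,v\}$.
If $A$ is empty, let $H\cdot A=H$.

\begin{lemma}
\label{lem: five}
Let $A_1,\ldots,A_5$ be a single node, the path on three nodes rooted at an end, the same path rooted at its middle, the rooted $4$-cycle, and the empty graph.
Then the five functions $(H,v)\mapsto Z(H\cdot A_j)$ are linearly dependent.
\end{lemma}

\begin{proof}
Let $A$ be nonempty.
First consider the MECs on $H\cdot A$ in which $v\to u$ belongs to an immorality at $u$.
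Such a class is the product of an arbitrary MEC on $H$ and an MEC on the subgraph induced by $A$ and $v$ that has such an immorality.
These classes contribute $\kappa(A)Z(H)$ to $Z(H\cdot A)$, where $\kappa(A)$ does not depend on $H$.

In any other class, each immorality lies in $A$ or in the subgraph $H^+$ induced by $H$ and $u$.
The class is therefore determined by an MEC $C$ on $A$ and an MEC $C^+$ on $H^+$.
It consists of the pairs $(\D,\D^+)\in C\times C^+$ such that $\D^+$ contains $u\to v$ or $u$ is a source of $\D$.
Let $\theta(C)$ be the fraction of the members of $C$ in which $u$ is a source.
Let $i(C^+)$ and $o(C^+)$ count the members of $C^+$ that contain $u\to v$ and $v\to u$, respectively.
The number of pairs is $|C|\bigl(i(C^+)+\theta(C)o(C^+)\bigr)$, and so
$$
Z(H\cdot A)=\kappa(A)Z(H)+\sum_{C}q^{\imm(C)}|C|^{-x}\,\Gamma_{\theta(C)}(H,v),
$$
where
$$
\Gamma_\theta(H,v):=\sum_{C^+}q^{\imm(C^+)}\bigl(i(C^+)+\theta\,o(C^+)\bigr)^{-x}
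$$
and terms with $i(C^+)+\theta\,o(C^+)=0$ are omitted.

For $A_1,\ldots,A_4$, every MEC has size one or three.
A class of size three is obtained by choosing the source in a path on three nodes, and this source is then the only source of the DAG.
Thus $\theta(C)\in\{0,\frac13,1\}$ in all cases.
The five functions therefore lie in the span of the four functions $Z$, $\Gamma_0$, $\Gamma_{1/3}$ and $\Gamma_1$.
\end{proof}

For a graph $H$ with a labeled $k$-clique $K$ and a partition $\lambda$, let $H\circ\lambda$ be obtained by adding petals of the sizes given by $\lambda$ and joining all of their nodes to all nodes of $K$.

\begin{lemma}
\label{lem: clique}
Fix $k$.
As $\lambda$ runs over the partitions of $N$, the functions $(H,K)\mapsto Z(H\circ\lambda)$ span a space whose dimension is bounded by a polynomial in $N$ that does not depend on $q$ or $x$.
\end{lemma}

\begin{proof}
Now take the branches to be the petals and $V(H)\setminus K$, and call a node of $K$ pinned if its parents meet two branches.
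As in Lemma~\ref{lem: formula}, the immoralities that involve a petal node determine, and are determined by, the set $\Sigma\subseteq K$ of pinned nodes and their parents outside $K$.
An MEC is thus specified by $\Sigma$ and two kinds of data.
The \emph{host data} are the immoralities in $H$ and the parents in $V(H)\setminus K$ of each $v\in\Sigma$.
The \emph{petal data} are the sets $P(v)$ of petal parents of the nodes $v\in\Sigma$.

The \emph{state} of a DAG $\D$ on $H$ records its order on $K$ and which nodes of $K$ have a parent outside $K$.
There are at most $k!\,2^k$ states.
To extend $\D$ acyclically to $H\circ\lambda$, one chooses a linear order on each petal and, for each $v\in K$, an initial segment of each petal as parents of $v$.
The only condition is that the segments grow weakly along the order of $K$.
This suffices because a directed path between two nodes of $K$ through a petal can then be replaced by a single arrow of $K$.

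Fix $\Sigma$ and the petal data.
Let $\mu$ be the number of ways to order the petals so that each $P(v)$ meets each petal in an initial segment; we may assume $\mu>0$.
Given such orders, count the choices of segments at the nodes of $K\setminus\Sigma$ that produce an acyclic extension of $\D$ with pinned set $\Sigma$.
The conditions involve only the lengths of the segments and the state $\sigma$ of $\D$, so the count is a function $w(\sigma)$ that does not depend on the orders or on $H$.
A node that is not pinned has at most one nonempty segment, so $0\leq w(\sigma)\leq(N+1)^k$.

For given host data, the size of the class is $\mu\sum_{\D}w(\sigma(\D))$, summed over the DAGs on $H$ with those data, and there is no class if this sum is zero.
Its immoralities are those in $H$, those with both tails in petals, and, for each $v\in\Sigma$, those with one tail in $P(v)$ and one in $V(H)\setminus K$.
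The number of the second kind depends only on the petal data, and the number of the third kind depends only on the host data and the sizes $|P(v)|$.
Summing over the host data, we see that the contribution of $\Sigma$ and the petal data to $Z(H\circ\lambda)$ is a scalar multiple of a function of $(H,K)$ determined by $\Sigma$, the sizes $|P(v)|$, and $w$.
There are at most $2^k(N+1)^k\bigl((N+1)^k+1\bigr)^{k!\,2^k}$ such functions.
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm: joint}}

The graph $H_5$ has $5$ points, $10$ pairs and $6$ cycles.
Form $G$ by joining the root of the graph $A_j$ of Lemma~\ref{lem: five} to the point $j$, for $1\leq j\leq4$.
Form $G'$ in the same way, with $A_1$ and $A_2$ exchanged.
These graphs are connected and bipartite, and have $21+1+3+3+4=32$ nodes.
Let $\Phi(B_1,\ldots,B_5)$ be the value of $Z$ when $B_j$ is attached at the point $j$.
This function is invariant under even permutations.
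Lemma~\ref{lem: five} supplies the relation needed in Lemma~\ref{lem: odd}, since the four other attachments can be regarded as part of $H$.
Hence $Z(G)=Z(G')$ for all $q$ and $x$.

In both graphs, $H_5$ is the largest component left after deleting all bridges, and the points are its only nodes of degree four.
The rooted graphs $A_j$ are pairwise nonisomorphic.
So an isomorphism $G\to G'$ would give an automorphism of $H_5$ that acts on the points as the transposition $(1\,2)$, contrary to Lemma~\ref{lem: even}.

Now fix $k$.
The number of partitions of $N$ grows faster than every polynomial.
For large $N$ we can therefore choose distinct partitions $\lambda_1,\ldots,\lambda_r$ of $N$, where $r\geq5$, $r\equiv1\pmod4$, and $r$ exceeds the bound of Lemma~\ref{lem: clique}.
Attach the bouquet $\lambda_j$ at the point $j$ of $H_r$, and then add $k-1$ nodes that are adjacent to each other and to all other nodes.
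Call the result $G$, and define $G'$ by exchanging $\lambda_1$ and $\lambda_2$.
Both graphs are $k$-connected, since deleting at most $k-1$ nodes leaves either one of the added nodes or the whole original connected graph.
The petals of $\lambda_j$ are attached along the $k$-clique formed by a point and the added nodes.
So Lemmas~\ref{lem: odd} and~\ref{lem: clique} give $Z(G)=Z(G')$ for all $q$ and $x$.

In either graph, we recover $H_r$ by deleting the nodes adjacent to all others and then the nodes whose neighbors form a clique.
The points are the nodes that carried bouquets.
An isomorphism would again induce the transposition $(1\,2)$ on the points, contrary to Lemma~\ref{lem: even}. \hfill$\square$

\section{Discussion}
\label{sec: discussion}

The computations of Radhakrishnan, Solus and Uhler suggested that the sizes of the MECs on a connected skeleton might encode the skeleton itself.
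We have seen that this fails at $18$ nodes, that it fails for almost all connected planar graphs, and that it is not repaired by recording immoralities or by assuming high connectivity.
Theorem~\ref{thm: complete} shows further that equality of class sizes can express an arbitrary equality between $\#\mathrm{P}$ functions.

Several questions remain open.
The least $p$ for which there are connected mates on $p$ nodes lies between $11$ and $18$.
Remark~\ref{rmk: outerplanar} gives mates of treewidth two, but all of our constructions need cycles, and we do not know whether $S(G;x)$ distinguishes trees.
They also rely on symmetric substructures, so it is still possible that $S(G;x)$ determines almost every graph when all graphs on $p$ nodes are equally likely.
Finally, the proof of Lemma~\ref{lem: nonzero} uses the prime factorization of class sizes, and a different argument would be needed to settle the complexity of comparing the polynomials $M(G;x)$.

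\subsubsection*{References}

S.~A.~Andersson, D.~Madigan and M.~D.~Perlman. \emph{A characterization of Markov equivalence classes for acyclic digraphs}. Annals of Statistics 25.2 (1997): 505--541.

J.-Y.~Cai, M.~F\"urer and N.~Immerman. \emph{An optimal lower bound on the number of variables for graph identification}. Combinatorica 12.4 (1992): 389--410.

A.~M.~Dalzell, A.~W.~Harrow, D.~E.~Koh and R.~L.~La Placa. \emph{How many qubits are needed for quantum computational supremacy?} Quantum 4 (2020): 264. arXiv:1805.05224.

M.~Freedman, L.~Lov\'asz and A.~Schrijver. \emph{Reflection positivity, rank connectivity, and homomorphism of graphs}. Journal of the American Mathematical Society 20.1 (2007): 37--51.

S.~B.~Gillispie and M.~D.~Perlman. \emph{Enumerating Markov equivalence classes of acyclic digraph models}. Proc.~of the Seventeenth Conference on Uncertainty in Artificial Intelligence, 2001.

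S.~Ivanov. \emph{Nonisomorphic graphs can share an arbitrarily large fraction of their vertex-deleted cards}. Preprint, arXiv:2608.11930 (2026).

J.~A.~Makowsky and V.~Rakita. \emph{Weakly distinguishing graph polynomials on addable properties}. Moscow Journal of Combinatorics and Number Theory 9.3 (2020). arXiv:1910.06037.

C.~McDiarmid, A.~Steger and D.~J.~A.~Welsh. \emph{Random planar graphs}. Journal of Combinatorial Theory, Series B 93 (2005): 187--205.

J.~Pearl. \emph{Causality: Models, Reasoning, and Inference}. Cambridge University Press, 2000.

A.~Radhakrishnan, L.~Solus and C.~Uhler. \emph{Counting Markov equivalence classes by number of immoralities}. Proc.~of the Thirty-Third Conference on Uncertainty in Artificial Intelligence, 2017. arXiv:1611.07493.

A.~Radhakrishnan, L.~Solus and C.~Uhler. \emph{Counting Markov equivalence classes for DAG models on trees}. Discrete Applied Mathematics 244 (2018): 170--185. arXiv:1706.06091.

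D.~Schmid and A.~Sly. \emph{On the number and size of Markov equivalence classes of random directed acyclic graphs}. Preprint, arXiv:2209.04395 (2022).

A.~J.~Schwenk. \emph{Almost all trees are cospectral}. New Directions in the Theory of Graphs. Academic Press (1973): 275--307.

V.~S.~Sharma. \emph{A fixed-parameter tractable algorithm for counting Markov equivalence classes with the same skeleton}. Proc.~of the Thirty-Eighth AAAI Conference on Artificial Intelligence, 2024. arXiv:2310.04218.

S.~Toda and M.~Ogiwara. \emph{Counting classes are at least as hard as the polynomial-time hierarchy}. SIAM Journal on Computing 21.2 (1992): 316--328.

W.~T.~Tutte. \emph{Codichromatic graphs}. Journal of Combinatorial Theory, Series B 16 (1974): 168--174.

T.~Verma and J.~Pearl. \emph{Equivalence and synthesis of causal models}. Proc.~of the Sixth Conference on Uncertainty in Artificial Intelligence (1990): 220--227.

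M.~Wien\"obst, M.~Bannach and M.~Li\'skiewicz. \emph{Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications}. Journal of Machine Learning Research 24 (2023).

\end{document}
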